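# ASYMPTOTIC CALIBRATION OF NEAREST-NEIGHBOR INPUT UNCERTAINTY INTERVALS BY HALF OVERLAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

He, Feng, and Song (2023) build a percentile bootstrap confidence interval (CI) for a steady-state mean by pooling, at each bootstrap parameter, the regenerative cycles run at the $k$ nearest of $n$ simulation parameters. We ask whether pooling can make this CI correct when the simulation error is not negligible. We let the numbers of observations and cycles grow at arbitrary relative rates, under smoothness and moment conditions and with standardized distances. For the likelihood ratio estimator with $k/n$ bounded away from zero, the worst-case limiting coverage error vanishes along a sequence of designs if and only if two independent pools asymptotically share half of their points. This forces the parameter dimension $d$ to grow. As $d\to\infty$, the correct fraction $k/n$ is $1/2$ for a uniform design on a ball and about $0.37$ for a normal design. Without likelihood ratios, a randomized simplex design in $D\ge d$ coordinates, with random $k$, has limiting coverage error at most $2^{-D}$.

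## 1 INTRODUCTION

A simulation driven by fitted input distributions has two sources of error: the fit uses finitely many observations, and the experiment uses finitely many runs. Input uncertainty quantification seeks a CI for the true performance measure in the presence of both. A common approach estimates the performance at many bootstrap parameters and reports two empirical quantiles of the estimates (Barton and Schruben 2001).

When the estimates come from independent runs, simulation error spreads them out and the CI overcovers. Barton et al. (2018) correct this by shrinkage. Other methods account for both errors through data sectioning (Glynn and Lam 2018), subsampled variance estimates (Lam and Qian 2022), a small number of resamples (Lam 2022), or random draws from a metamodel (Xie et al. 2020).

For regenerative simulation, He et al. (2023) reduce the simulation error by sharing cycles among bootstrap parameters. They propose a $k$-nearest neighbor (kNN) ratio estimator and a version weighted by likelihood ratios, which we call kLR; see also He et al. (2024). Their 2023 analysis fixes the data, takes $k=o(n)$, and lets the simulation error vanish. It finds that the kNN estimator deteriorates as the dimension grows.

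Sharing has a second effect. An error common to the estimates shifts the CI without widening it, which causes undercoverage. This suggests a question that, to our knowledge, has not been studied: *can the pools be chosen so that the two effects cancel, whatever the ratio of simulation budget to data size?*

We answer it in the large-sample limit, under the regularity conditions of Section 4. All limits in the dimension are taken after the large-sample limit.

- For kLR with $k/n$ bounded away from zero, the effects cancel exactly when two independent pools overlap by one half in the limit. This is possible only if $d\to\infty$ (Theorem 2).
- For rotation-invariant designs with a concentrated radius, we compute the limiting coverage as $d\to\infty$ and find the correct $k/n$ (Theorem 3). On a sphere with $k\approx n/2$, the kLR coverage error is $O(1/d)$, with an explicit leading term (Proposition 2).
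- If the sphere is suitably inflated and $n/d\to\infty$, the plain kNN interval also becomes correct as $d\to\infty$ (Corollary 1). In any fixed dimension, a randomized simplex design with artificial coordinates and random $k$ makes its coverage error arbitrarily small (Theorem 4).

Thus, for coverage, dimension helps nearest-neighbor pooling once the design is chosen for that purpose. None of these CIs requires an estimate of an output variance.

Several ingredients are classical. Half samples reproduce the variance of a mean (McCarthy 1969), and subsample means yield exact CIs under symmetry (Hartigan 1969). Randomly rotated simplex designs go back to Box (1952); our use of them is a parametric counterpart of the sectioning of Glynn and Lam (2018). The constant $0.37$ reflects hubness, the tendency of some points to be neighbors of many others in high dimension (Radovanović et al. 2010).

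Section 2 states the problem and Section 3 introduces the designs. Section 4 contains the results and their proofs. Section 5 relates them to the experiments of He et al. (2023).

## 2 PROBLEM STATEMENT

A regenerative cycle simulated at $\theta\in\mathbb R^d$ returns a reward $Y$ and a length $A>0$. The steady-state mean is $\eta(\theta)=\mathbb E_\theta[Y]/\mathbb E_\theta[A]$, and the target is $\eta^c=\eta(\theta^c)$ at the unknown true parameter $\theta^c$.

Let $\widehat\theta$ be an estimator of $\theta^c$ from $m$ observations, and let $\widehat\Sigma$ estimate its asymptotic covariance matrix $\Sigma$. We use the standardized coordinates
$$\theta(x)=\widehat\theta+m^{-1/2}\widehat\Sigma^{1/2}x .$$
The bootstrap parameters are $\tilde\theta_i=\theta(z_i)$, $1\le i\le\tilde n$. The simulation parameters are $\theta_l=\theta(x_l)$, $1\le l\le n$. We run $r$ independent cycles $(Y_{lh},A_{lh})$, $1\le h\le r$, at each $\theta_l$, so the budget is $N=nr$ cycles.

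The *pool* $P_i$ consists of the indices of the $k$ points $x_l$ nearest to $z_i$, with ties broken by index. Unlike He et al. (2023), we measure distance after standardizing. The pooled estimator is
$$\widehat\eta_i=\frac{\sum_{l\in P_i}\sum_{h=1}^r Y_{lh}W_{lhi}}{\sum_{l\in P_i}\sum_{h=1}^r A_{lh}W_{lhi}}. \tag{1}$$
For kNN, $W_{lhi}=1$. For kLR, $W_{lhi}$ is the ratio $W(\theta_l;\tilde\theta_i)$ of the likelihoods of the cycle's inputs under $\tilde\theta_i$ and under $\theta_l$.

For $1\le j\le\tilde n/2$, the percentile CI is formed from order statistics:
$$I=[\widehat\eta_{(j)},\ \widehat\eta_{(\tilde n+1-j)}]. \tag{2}$$
Its nominal level is $1-\alpha$, where $\alpha=2j/(\tilde n+1)$ (Hall 1986).

A *design* consists of $k$ and the law of $(x_1,\dots,x_n)$. We seek designs for which (2) has its nominal coverage however $r$ grows relative to $m$. The key quantity is the *overlap*
$$c_{ii'}=|P_i\cap P_{i'}|/k,\qquad c=c_{12}.$$

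## 3 PROPOSED DESIGNS

We consider three designs with independent and identically distributed (i.i.d.) points.

- The *normal design* draws $x_l$ from $\mathcal N(0,I_d)$. It is the large-sample form of sampling from the bootstrap distribution.
- The *ball design* draws $x_l$ uniformly from the centered ball of radius $R$. It is the ellipsoid design of He et al. (2023), with a fixed ellipsoid replacing the one fitted to the bootstrap parameters.
- The *sphere design* draws $x_l$ uniformly from the boundary of that ball.

Averaging over a large pool pulls the kNN estimates toward the center. We offset this with the sphere design of radius $R=d\sqrt{\pi/2}$, although the bootstrap points have norm only about $\sqrt d$.

The fourth design is the *simplex design*. Choose $D\ge d$, put $n=D+1$, and take $v_1,\dots,v_n\in\mathbb R^D$ with $v_l^\top v_{l'}=\mathbb 1\{l=l'\}-1/n$. Let $O$ be a uniformly distributed orthogonal matrix, and let $\chi^2$ be an independent chi-square variable with $D$ degrees of freedom. Set
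$$x_l=\sqrt n\,\chi\,Ov_l. \tag{3}$$
The simulation uses only the first $d$ coordinates of $x_l$. To find neighbors, append $D-d$ independent standard normal coordinates to each $z_i$. Finally, give each pool its own size $k_i$, drawn independently from the $\mathrm{Binomial}(n,1/2)$ distribution conditioned to be positive.

## 4 ASYMPTOTIC ANALYSIS

Section 4.1 reduces the coverage of (2) to a Gaussian calculation. Section 4.2 characterizes calibration by the overlap, and Sections 4.3 and 4.4 treat the proposed designs. Write $a=\mathbb E_{\theta^c}[A]$ and $G=Y-\eta^cA$, and define the input and simulation variances
$$\sigma_I^2=\nabla\eta(\theta^c)^\top\Sigma\,\nabla\eta(\theta^c),\qquad \sigma_S^2=\mathrm{Var}_{\theta^c}[G]/a^2 .$$

**Assumption 1** The following conditions hold.

(i) As $m\to\infty$, $\zeta=\sqrt m\,\Sigma^{-1/2}(\widehat\theta-\theta^c)\Rightarrow\mathcal N(0,I_d)$ and $\widehat\Sigma\to\Sigma$ in probability, where $\Sigma$ is positive definite. Given the data, the $z_i$ are i.i.d., and the total variation distance from their law to $\mathcal N(0,I_d)$ tends to zero in probability.

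(ii) At $\theta^c$, the mean of $(Y,A)$ is differentiable and its covariance matrix is continuous. For some $\delta>0$, $\mathbb E_\theta[(|Y|+A)^{2+\delta}]$ is bounded near $\theta^c$. Also, $\sigma_I,\sigma_S>0$.

(iii) For kLR only: if $\theta,\theta'$ are near $\theta^c$ and $H\in\{Y,A\}$, then $W=W(\theta;\theta')>0$ and $\mathbb E_\theta[HW]=\mathbb E_{\theta'}[H]$. Moreover, $\mathbb E_\theta[H^2(W-1)^2]\to0$ as $\theta,\theta'\to\theta^c$.

Suppose the inputs form a regular exponential family and the number of inputs per cycle has an exponential moment bounded near $\theta^c$. Then every moment of $W$ tends to one, and (iii) follows from (ii) by Hölder's inequality.

**Assumption 2** The design may depend on $m$, but is independent of the data and the bootstrap draws. As $m\to\infty$, we have $rk\to\infty$, $\max_l\|x_l\|=o_{\mathbb P}(\sqrt m)$ and $n^{-1}\sum_l\|x_l\|=O_{\mathbb P}(1)$.

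Assumption 2 holds for any fixed design when $r\to\infty$. It also allows fixed $r$ with $k,n\to\infty$.

Throughout, $\Rightarrow$ denotes convergence in distribution, and $\phi$ and $\Phi$ are the standard normal density and distribution function. The variables $Z,\xi_1,\xi_2,\dots,\varepsilon_0,\varepsilon_1,\dots$ are independent standard normals, and $\varepsilon_{(j)}$ is the $j$th smallest of $\varepsilon_1,\dots,\varepsilon_{\tilde n}$.

### 4.1 Reduction to a Gaussian model

Define
$$\sigma^2=\frac{\sigma_I^2}{m}+\frac{\sigma_S^2}{rk},\qquad w=\frac{\sigma_S^2}{rk\,\sigma^2},\qquad e=\frac{\Sigma^{1/2}\nabla\eta(\theta^c)}{\sigma_I}.$$
Here $e$ is a unit vector and $w$ is the share of variance due to simulation. In the *Gaussian model*, the $z_i$ are i.i.d. $\mathcal N(0,I_d)$ and
$$X_i=\sqrt{1-w}\,(Z+e^\top T_i)+\sqrt{w/k}\sum_{l\in P_i}\xi_l, \tag{4}$$
where $T_i=z_i$ for kLR and $T_i=k^{-1}\sum_{l\in P_i}x_l$ for kNN. Let $C=\mathbb P(X_{(j)}\le0\le X_{(\tilde n+1-j)})$.

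**Theorem 1** Suppose Assumptions 1 and 2 hold, and fix $d$, $\tilde n$ and $j$. As $m\to\infty$, the bounded Lipschitz distance between the laws of $((\widehat\eta_i-\eta^c)/\sigma)_i$ and $(X_i)_i$ tends to zero. Moreover, $\mathbb P(\eta^c\in I)-C\to0$.

*Proof.* By Assumption 1(i), we may take the $z_i$ to be standard normal and independent of the data, at a cost of $o(1)$ in total variation. Let $\mathcal G$ be generated by the data, the design and the $z_i$. All the $\theta_l$ and $\tilde\theta_i$ lie within $o_{\mathbb P}(1)$ of $\theta^c$. The average distance from $z_i$ to its pool is at most its average distance to all design points. Hence
$$k^{-1}\sum_{l\in P_i}\|x_l\|\le2\|z_i\|+n^{-1}\sum_l\|x_l\|=O_{\mathbb P}(1).$$

Consider kNN first. Let $\bar G_i$ and $\bar A_i$ be the averages over the $rk$ cycles in pool $i$, so that $\widehat\eta_i-\eta^c=\bar G_i/\bar A_i$. Chebyshev's inequality gives $\bar A_i\to a$ in probability. The function $\mu(\theta)=\mathbb E_\theta[G]$ vanishes at $\theta^c$ and has gradient $a\nabla\eta(\theta^c)$ there. Therefore,
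$$\mathbb E[\bar G_i\mid\mathcal G]=a\sigma_Im^{-1/2}\big(e^\top\zeta+e^\top T_i+o_{\mathbb P}(1)\big). \tag{5}$$

Given $\mathcal G$, the vector $\sqrt{rk}\,(\bar G_i-\mathbb E[\bar G_i\mid\mathcal G])_i$ is a sum of at most $\tilde nrk$ independent centered vectors. Its covariances are $a^2\sigma_S^2c_{ii'}+o_{\mathbb P}(1)$, and its Lyapunov sum is $O_{\mathbb P}((rk)^{-\delta/2})$. The matrices $(c_{ii'})$ lie in a compact set. By the central limit theorem along subsequences, the bounded Lipschitz distance from the conditional law to $\mathcal N(0,a^2\sigma_S^2(c_{ii'}))$ is $o_{\mathbb P}(1)$. Finally, $e^\top\zeta\Rightarrow Z$, and $\zeta$ is independent of the design and the $z_i$. This proves the first claim for kNN.

For kLR, the weights add to $\bar G_i$ the average of $G(W-1)$ over the pool. This average has conditional mean $\mu(\tilde\theta_i)-\mathbb E[\bar G_i\mid\mathcal G]$ and conditional variance $o_{\mathbb P}(1/(rk))$. Its only effect is thus to replace $T_i$ by $z_i$ in (5). The same argument shows that the denominator still tends to $a$.

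Given the design and the $z_i$, each $X_i$ is normal with variance one. Hence $\mathbb P(\min_i|X_i|\le s)\le\tilde ns$ for all $s>0$. The coverage indicator is constant on each open orthant, so bounding it above and below by Lipschitz functions proves the second claim. ∎

We define the *calibration error* of a design by
$$\Delta=\sup|C-(1-\alpha)|,$$
where the supremum is over $w\in[0,1]$, unit vectors $e$, and $\tilde n,j$. Each $w$ is the limit for some growth rate of $r$, and each $e$ arises from some simulator. Thus $\Delta$ is the design's worst-case limiting coverage error. From here through Section 4.3 we work in model (4), along sequences of designs whose dimension may vary.

**Lemma 1** Suppose $c\to\omega$ in probability and $(e^\top T_i)_{i\le\tilde n}\Rightarrow\mathcal N(0,\tau^2I_{\tilde n})$, for constants $\omega$ and $\tau\ge0$. Suppose $w$ converges, and denote its limit again by $w$.

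(i) We have $(X_i)_i\Rightarrow(s_0\varepsilon_0+s_1\varepsilon_i)_i$, where
$$s_0^2=1-w+w\omega,\qquad s_1^2=(1-w)\tau^2+w(1-\omega). \tag{6}$$
Consequently, $C\to\Psi(s_1/s_0)$, where $\Psi(s)=1-2\mathbb E[\Phi(s\varepsilon_{(j)})]$. The function $\Psi$ is strictly increasing on $[0,\infty]$, with $\Psi(0)=0$ and $\Psi(1)=1-\alpha$.

(ii) If the hypotheses on $c$ and $T_i$ hold with $\omega=1/2$ and $\tau=1$, for every $\tilde n$ and every sequence of unit vectors $e$, then $\Delta\to0$.

*Proof.* (i) Given the design and the $z_i$, the vector $(k^{-1/2}\sum_{l\in P_i}\xi_l)_i$ is normal with covariance $(c_{ii'})$. This matrix has a constant limit, so the vector is asymptotically independent of $(e^\top T_i)_i$. This gives (6). Since $s_0^2+s_1^2\ge1$, the limit puts no mass on the coordinate hyperplanes, and $C\to\Psi(s_1/s_0)$ by symmetry.

Clearly $\Psi(0)=0$, and $\mathbb E[\Phi(\varepsilon_{(j)})]=j/(\tilde n+1)$ gives $\Psi(1)$. If $f$ is the density of $\varepsilon_{(j)}$, then
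$$\Psi'(s)=2\int_0^\infty y\,\phi(sy)\,\{f(-y)-f(y)\}\,dy .$$
This is positive because $f(-y)/f(y)=(\Phi(y)/\Phi(-y))^{\tilde n+1-2j}>1$ for $y>0$.

(ii) Let $U$ be the conditional probability of $\{X_1\le0\}$ given the design, $Z$ and $\xi$. The $X_i$ are conditionally i.i.d., so
$$C=\mathbb E[p(U)],\qquad p(y)=\mathbb P\big(j\le\mathrm{Binomial}(\tilde n,y)\le\tilde n-j\big). \tag{7}$$
The polynomial $p$ is the difference of the distribution functions of $\Phi(\varepsilon_{(j)})$ and $\Phi(\varepsilon_{(\tilde n+1-j)})$, and $\int_0^1p=1-\alpha$. Integration by parts gives
$$|C-(1-\alpha)|\le2\sup_{0\le y\le1}|\mathbb P(U\le y)-y|. \tag{8}$$
The right side does not depend on $\tilde n$ or $j$.

Take any sequence of pairs $(w,e)$, and pass to a subsequence along which $w$ converges. Here $s_0=s_1$, so for every positive integer $\nu$, part (i) gives
$$\mathbb E[U^\nu]=\mathbb P(X_1\le0,\dots,X_\nu\le0)\to1/(\nu+1).$$
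Thus $U$ converges in distribution to the uniform law, and the right side of (8) tends to zero. ∎

If $\tau=1$, then $s_1^2-s_0^2=w(1-2\omega)$. For $w>0$, the CI therefore overcovers when $\omega<1/2$ and undercovers when $\omega>1/2$. For example, take the normal design with fixed $d$ and $k=o(n)$. Each pool shrinks to its bootstrap point, so $\omega=0$ and $\tau=1$ for both estimators. The limiting coverage is then correct only if $rk/m\to\infty$.

If $\tau=1$ and $\omega=1/2$, the estimates spread around their common center with variance $\sigma^2s_1^2=\sigma_I^2/m+\sigma_S^2/(2rk)$. When $k/n\to1/2$, this is asymptotically
$$\sigma_*^2=\sigma_I^2/m+\sigma_S^2/N. \tag{9}$$
Expression (9) is the variance of the standard ratio estimator that spends all $N$ cycles at $\widehat\theta$. For large $\tilde n$, the CI then has the width of the normal CI that one would form around that estimator if both variances were known.

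### 4.2 Analysis of the overlap

We first show that large pools cannot be calibrated in bounded dimension. We use a standard consequence of Dudley's entropy bound (Vershynin 2018, Chapter 8). If a family of subsets of $\{1,\dots,n\}$ has Vapnik–Chervonenkis (VC) dimension at most $V$, where $V\ge1$, then $\mathbb E\max_P|\sum_{l\in P}\xi_l|\le K_0\sqrt{Vn}$ for a universal constant $K_0$.

**Proposition 1** There is a universal constant $K$ such that, for either estimator and any $\kappa\in(0,1]$, every design in $\mathbb R^d$ with $k\ge\kappa n$ has $\Delta\ge\exp(-Kd/\kappa^2)$.

*Proof.* Take $w=1$ and condition on the design. Every possible pool has the form $\{l:\|x_l-z\|^2+\epsilon l\le s\}$ for some $z$, $s$ and small $\epsilon>0$. It is therefore cut out by a half-space from the points $(x_l,\|x_l\|^2,l)\in\mathbb R^{d+2}$. The family of pools thus has VC dimension at most $d+3$.

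Let $\bar\xi=n^{-1}\sum_l\xi_l$ and $M=\max_P|\sum_{l\in P}(\xi_l-\bar\xi)|$, with the maximum over all possible pools. Then $M$ is independent of $\bar\xi$, and $\mathbb E[M]\le K_1\sqrt{dn}$ for a universal $K_1$. By Markov's inequality,
$$\mathbb P(k\bar\xi>M)\ge\tfrac12\Phi(-2K_1\sqrt d/\kappa)\ge\exp(-Kd/\kappa^2).$$
On this event all $X_i$ are positive, whatever the value of $\tilde n$. Take $j=1$ and let $\tilde n\to\infty$, so that $\alpha\to0$. ∎

**Theorem 2** Consider kLR along any sequence of designs with $\liminf k/n>0$. Then
$$\Delta\to0\quad\text{if and only if}\quad c\to\tfrac12\text{ in probability.}$$
In that case, $d\to\infty$ and $\limsup k/n\le1/2$. Sufficiency holds without the condition on $k/n$.

*Proof.* For kLR, the $e^\top T_i$ are i.i.d. standard normal, so sufficiency follows from Lemma 1(ii).

Conversely, suppose $\Delta\to0$. Proposition 1 gives $d\to\infty$. Take $\tilde n=2$ and $j=1$, so that the nominal level is $1/3$, and average $C$ over a uniformly distributed unit vector $e$. In probability, $z_i^\top z_{i'}/d\to\mathbb 1\{i=i'\}$. Hence the conditional law of $(e^\top z_1,e^\top z_2)$ given the design and $z_1,z_2$ converges in probability to $\mathcal N(0,I_2)$.

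Under the same conditioning, $(X_1,X_2)$ is therefore asymptotically centered normal, with variances $2-w$ and correlation
$$\varrho_w=\frac12+\frac{w}{2-w}\Big(c-\frac12\Big).$$
The resulting approximation to the coverage is uniform in $c$. Indeed, given $e$ as well, each $X_i$ has variance one, so the coverage is Lipschitz in the two means with a constant independent of $c$.

Two centered normals with correlation $\varrho$ have opposite signs with probability $1/2-\arcsin(\varrho)/\pi$. Thus $\mathbb E[\arcsin\varrho_w]\to\arcsin(1/2)$ for every $w$. Taking $w=1$ and $w=2/3$ gives
$$\mathbb E\Big[\arcsin c+\arcsin\tfrac12-2\arcsin\tfrac{c+1/2}{2}\Big]\to0 .$$
The function $\arcsin$ is strictly convex on $[0,1]$. The integrand is therefore continuous, nonnegative, and zero only at $c=1/2$. Hence $c\to1/2$ in probability.

Finally, let $\pi_l$ be the probability that $l\in P_1$ given the design. Since $\sum_l\pi_l=k$, we have $\mathbb E[c]=\mathbb E[\sum_l\pi_l^2]/k\ge k/n$. ∎

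The conclusion $d\to\infty$ needs the condition on $k/n$. For any $d\ge2$ and even $k$, put $k/2$ points at the origin and space the others equally on a centered circle. Let the radius tend to infinity and $k/n\to0$. With probability tending to one, two pools share exactly the points at the origin, so $\Delta\to0$. The price is a simulation variance $n/(2k)$ times that in (9).

### 4.3 Analysis of rotation-invariant designs

**Theorem 3** Let the $x_l$ be i.i.d. and rotation invariant. Let $d,n\to\infty$ and $k/n\to\kappa\in(0,1)$, and put $t=\Phi^{-1}(\kappa)$. Suppose that, for some $R\to\infty$ and $\gamma\ge0$, the variable $\|x_1\|-R$ converges in distribution to $\mathcal N(0,\gamma^2)$ and has bounded second moment. Then $c$ converges in probability to
$$\omega=\frac2\kappa\int_{-\infty}^t\phi(s)\,\Phi\Big(\frac{s}{\sqrt{1+2\gamma^2}}\Big)ds. \tag{10}$$
Suppose also that $R/d\to\beta<\infty$ and $R^2/(dn)\to0$. Then, for every $\tilde n$ and every sequence of unit vectors $e$, kNN satisfies the hypothesis on $T_i$ in Lemma 1 with
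$$\tau=\beta\lambda,\qquad\lambda=\frac{\phi(t)}{\kappa\sqrt{1+\gamma^2}} . \tag{11}$$

*Proof.* Put $u_i=z_i/\|z_i\|$. In probability, $\|z_i\|^2/d\to1$ and $u_i^\top u_{i'}\to0$ for $i\ne i'$. Arguing along subsequences, we may condition on bootstrap points for which these limits hold. Define $g_{li}=\sqrt d\,x_l^\top u_i/R$ and
$$S_{li}=\frac{\|x_l-z_i\|^2-\|z_i\|^2-R^2}{2R}=\frac{\|x_l\|^2-R^2}{2R}-\frac{\|z_i\|}{\sqrt d}\,g_{li}.$$
The pool $P_i$ indexes the $k$ smallest $S_{li}$. The radius and direction of $x_l$ are independent, and $\|x_l\|/R\to1$. Hence
$$(S_{li},g_{li})_i\Rightarrow(S_i,\varepsilon_i)_i,\qquad S_i=\gamma\varepsilon_0-\varepsilon_i .$$

These vectors are i.i.d. in $l$, and $\mathbb E[g_{li}^2]$ is bounded. Their empirical law therefore converges weakly in probability, and the $g$ coordinates are uniformly integrable. The $k$th smallest $S_{li}$ tends to $t'=t\sqrt{1+\gamma^2}$. Consequently, in probability,
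$$c\to\frac{\mathbb P(S_1\le t',\,S_2\le t')}{\kappa},\qquad \frac1k\sum_{l\in P_i}g_{li'}\to\mathbb E[\varepsilon_{i'}\mid S_i\le t']=\lambda\mathbb 1\{i=i'\}. \tag{12}$$
The maximum of two standard normals with correlation $\varrho$ has density $2\phi(s)\Phi(s\sqrt{(1-\varrho)/(1+\varrho)})$. Taking $\varrho=\gamma^2/(1+\gamma^2)$ proves (10).

Let $\Pi$ be the orthogonal projection onto the span of the $z_i$. The $u_i$ are asymptotically orthonormal, so (12) gives
$$\Pi T_i=\frac{R}{\sqrt d}\sum_{i'}\big(\lambda\mathbb 1\{i=i'\}+o_{\mathbb P}(1)\big)u_{i'} .$$
Removing the conditioning, we obtain $e^\top\Pi T_i=\beta\lambda\,e^\top z_i+o_{\mathbb P}(1)$.

Reversing the sign of any one vector $(I_d-\Pi)x_l$ preserves the pools and the conditional law of the design. The variables $\mathbb 1\{l\in P_i\}\,e^\top(I_d-\Pi)x_l$ are thus centered and uncorrelated across $l$. It follows that
$$\mathbb E\big[(e^\top(I_d-\Pi)T_i)^2\big]\le\frac{n\,\mathbb E\|x_1\|^2}{dk^2}\to0 .$$
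The $e^\top z_i$ are i.i.d. standard normal, which proves (11). ∎

**Corollary 1** Let $d,n\to\infty$ and $k/n\to\kappa\in(0,1)$. For the ball design, let $R\to\infty$ with $R=O(\sqrt d)$.

(i) For kLR with the ball design, $\Delta\to0$ if and only if $\kappa=1/2$.

(ii) For kLR with the normal design, $\Delta\to0$ if and only if $\kappa=\kappa_*$, the unique solution of $\omega=1/2$ in (10) with $\gamma^2=1/2$. Numerically, $\kappa_*\approx0.37$.

(iii) For kNN with either design, $C\to0$ if $w\to0$ and $\tilde n,j$ are fixed.

(iv) For kNN with the sphere design, $\Delta\to0$ if $R=d\sqrt{\pi/2}$, $\kappa=1/2$ and $n/d\to\infty$.

*Proof.* The ball and sphere designs have $\gamma=0$, for which (10) gives $\omega=\kappa$. The normal design has $R=\sqrt d$ and $\gamma^2=1/2$. For it, $\omega=\mathbb E[2\Phi(Z/\sqrt2)\mid Z\le t]$, which increases strictly and continuously from 0 to 1. Theorem 2 now gives (i) and (ii). In (iii), $\beta=\tau=0$. In (iv), $\tau=2\phi(0)\sqrt{\pi/2}=1$. Both claims follow from Lemma 1. ∎

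Under the normal design, points of small norm enter many pools, which raises the overlap above $k/n$. Parts (iii) and (iv) show that the failure of large kNN pools in high dimension can be removed by moving the design outward.

The next result measures how quickly half pooling becomes correct.

**Proposition 2** Consider kLR with the sphere design, and fix $w$, $\tilde n$ and $j$. For each $d\ge2$, $C$ has a limit $C_d$ as $n\to\infty$ and $k/n\to1/2$. As $d\to\infty$,
$$C_d=1-\alpha-\frac{\vartheta}{d}\,\mathbb E\big[(\varepsilon^3-\varepsilon)\phi(\varepsilon)\big]+o(1/d), \tag{13}$$
where $\varepsilon=\varepsilon_{(\tilde n+1-j)}$ and
$$b=\frac{w}{2-w},\qquad\vartheta=\frac{4b(1-b)}{\pi}+\frac{4b^2}{\pi^2}\le\frac1{\pi-1}.$$

*Proof.* Let $z,z'$ be independent standard normal vectors with directions $u,u'$. Put $q=u^\top u'$ and $\rho=(2/\pi)\arcsin q$. As $n\to\infty$, the pools become hemispheres, with overlap $(1+\rho)/2$. The kernel $\rho$ is a covariance, since it is the average of $\mathrm{sign}(x^\top z)\,\mathrm{sign}(x^\top z')$ over $x$ on the sphere. Let $V$ be an independent centered Gaussian field with this covariance. Then
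$$\Big(\frac{X_i}{\sqrt{1-w/2}}\Big)_i\Rightarrow\big(\varepsilon_0+\sqrt{1-b}\,e^\top z_i+\sqrt b\,V(z_i)\big)_i .$$

For $y=\Phi(s)$, define
$$Q_y=\mathbb P\big(\sqrt{1-b}\,e^\top z+\sqrt b\,V(z)\le s\ \big|\ V\big)-y .$$
This variable has mean zero. Since $\Phi(-\varepsilon_0)$ is uniform, the argument for (7) gives $C_d=\int_0^1\mathbb E[p(y+Q_y)]\,dy$.

Expand the indicator of the event defining $Q_y$ as $\sum_\nu h_\nu(e^\top z)H_\nu(V(z))$, where the $H_\nu$ are the orthonormal Hermite polynomials. Then $\sum_{\nu\ge1}h_\nu^2\le1/4$. The component of $Q_y$ in the $\nu$th Wiener chaos has variance $\mathbb E[\rho^\nu h_\nu(e^\top z)h_\nu(e^\top z')]$. We have $|\rho|\le|q|$, $\rho=2q/\pi+O(|q|^3)$ and $\mathbb E[q^4]\le3/d^2$. These facts give three estimates.

- The components with $\nu\ge3$ have total variance $O(d^{-3/2})$.
- The first component has variance $(2/\pi)\|\mathbb E[uh_1]\|^2+O(d^{-3/2})$. The vector $\mathbb E[uh_1]$ is parallel to $e$, and $\sqrt d\,e^\top u-e^\top z\to0$ in $L^2$. So $d$ times this variance tends to $(2/\pi)(\mathbb E[(e^\top z)h_1])^2$.
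- For the second component, $d$ times the variance tends to $(4/\pi^2)(\mathbb E[h_2])^2$. This holds because $\sqrt d\,q$ has bounded fourth moment and is asymptotically standard normal and independent of $(e^\top z,e^\top z')$.

The second Hermite coefficient of $\mathbb 1\{\cdot\le s\}$ is $a_2=-s\phi(s)/\sqrt2$. Expanding $H_2(\sqrt{1-b}\,e^\top z+\sqrt b\,V(z))$ gives $\mathbb E[(e^\top z)h_1]=a_2\sqrt{2b(1-b)}$ and $\mathbb E[h_2]=a_2b$. Hence
$$d\,\mathbb E[Q_y^2]\to\vartheta s^2\phi(s)^2/2,$$
and the left side is bounded uniformly in $y$ and $d$.

On the sum of the first two chaoses, the $L^4$ norm is at most three times the $L^2$ norm (Janson 1997, Chapter 5). Together with the bound for $\nu\ge3$, this shows that $dQ_y^2$ is uniformly integrable. Since $|Q_y|\le1$ and $Q_y\to0$ in probability, we get $d\,\mathbb E|Q_y|^3\to0$. Taylor's formula and dominated convergence yield
$$d\,\{C_d-(1-\alpha)\}\to\frac\vartheta4\int_0^1p''(y)\,s^2\phi(s)^2\,dy=\frac\vartheta2\int_0^1p'(y)(s^3-s)\phi(s)\,dy .$$
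The description of $p$ after (7), together with symmetry, gives (13). Maximizing $\vartheta$ over $b$ gives its stated bound. ∎

For a 95% CI with large $\tilde n$, the leading error term in (13) is below $0.16/d$ at every budget.

### 4.4 Analysis of the simplex design

We return to the actual estimator (1). The random radius in (3) makes the $n$ simulation averages behave like an i.i.d. normal sample centered at the true value.

**Theorem 4** Suppose Assumption 1(i) and (ii) hold. Fix $D\ge d$, $\tilde n$ and $j$, and use kNN with the simplex design. Let $m,r\to\infty$ at arbitrary relative rates. Then $\mathbb P(\eta^c\in I)$ has a limit depending only on $(D,\tilde n,j)$, and
$$\big|\lim\mathbb P(\eta^c\in I)-(1-\alpha)\big|\le2^{-D}.$$
Moreover, $((\widehat\eta_i-\eta^c)/\sigma_*)_i$ has a limit law, which converges to the law of $(\varepsilon_0+\varepsilon_i)_i$ as $D\to\infty$.

*Proof.* Extend $e$ by zeros to $\mathbb R^D$, and put $w_*=\sigma_S^2/(N\sigma_*^2)$. Apply the proof of Theorem 1 with the $n$ singletons in place of the pools. Jointly with the design and the $z_i$, the averages of $G/(a\sigma_*)$ at the design points are approximated in law by
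$$y_l=\sqrt{1-w_*}\,(Z+e^\top x_l)+\sqrt{nw_*}\,\xi_l,\qquad1\le l\le n.$$
The averages of $A$ tend to $a$. Thus the variables $(\widehat\eta_i-\eta^c)/\sigma_*$ are jointly approximated by the pool means $k_i^{-1}\sum_{l\in P_i}y_l$.

The vector $\chi O^\top e$ is standard normal in $\mathbb R^D$. By (3), $(e^\top x_l)_l$ is centered normal with covariance $nI_n-\mathbf 1\mathbf 1^\top$. Adding $Z$ to every coordinate adds $\mathbf 1\mathbf 1^\top$ to this covariance. Therefore,
$$(y_1,\dots,y_n)\sim\mathcal N(0,nI_n)\quad\text{for every }w_*\text{ and }e.$$

All the $x_l$ have the same norm, so $P_i$ indexes the $k_i$ largest values of $v_l^\top O^\top z_i$. These values are exchangeable and have no ties almost surely. The vectors $O^\top z_i$ are i.i.d. standard normal and independent of $(O,\chi,Z,\xi)$. By the choice of the $k_i$, the pools are therefore i.i.d., uniform on the nonempty subsets of $\{1,\dots,n\}$, and independent of $y$. This identifies the limit law. Its coverage is given by (7), with $U$ equal to the fraction of nonempty sets $B$ for which $y(B)=\sum_{l\in B}y_l$ is negative.

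We now use the argument of Hartigan (1969). Reversing the signs of the $y_l$ on a set $B_0$ preserves the law of $y$ and changes $y(B)$ into $y(B\triangle B_0)-y(B_0)$. Among the $2^n$ subset sums, the rank of $y(\emptyset)=0$ therefore has the same law as the rank of $y(B_0)$, for every $B_0$. The sums are distinct almost surely, so this rank is uniform.

It follows that $U$ is uniform on $\{0,1/(2^n-1),\dots,1\}$. Its distribution function is within $2^{-n}$ of the uniform one, and (8) gives the bound $2^{1-n}=2^{-D}$.

Given the pools, the pool means are centered normal with covariances $n|P_i\cap P_{i'}|/(k_ik_{i'})$. As $D\to\infty$, these tend in probability to 2 for $i=i'$ and to 1 otherwise. This proves the last claim. ∎

For a two-parameter queue, eight artificial coordinates and eleven simulation parameters thus give a limiting coverage error below $0.001$ at every budget. As $D$ grows, the spread of the estimates approaches the benchmark (9).

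## 5 COMPARISON WITH EMPIRICAL RESULTS

We report no new experiments, but model (4) sheds light on the undercoverage of kNN observed by He et al. (2023). Take the normal design with fixed $d$ and $w=0$, and let $n\to\infty$ with $k/n\to\kappa\in(0,1)$. Each $e^\top T_i$ averages $k$ of $n$ independent standard normals. Comparison with the $k$ largest and $k$ smallest gives $|e^\top T_i|\le\phi(t)/\kappa+o_{\mathbb P}(1)$, where $t=\Phi^{-1}(\kappa)$. Coverage requires $|Z|\le\max_i|e^\top T_i|$. At every nominal level, therefore,
$$\limsup C\le2\Phi\big(\phi(t)/\kappa\big)-1. \tag{14}$$

Table 1 evaluates (14) at their choice $k=\sqrt n/\log\log\log n$. Their data size and budget are finite, so the comparison is only indicative.

Table 1: The ceiling (14) and the kNN coverage reported in Table 1(a) of He et al. (2023), at nominal level 99%.

| $n$ | 100 | 200 | 400 | 1000 | 5000 |
|---|---|---|---|---|---|
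| $k/n$ | 0.236 | 0.138 | 0.086 | 0.048 | 0.019 |
| Ceiling (14) | 81% | 89% | 93% | 96% | 99% |
| Reported coverage | 75.7% | 86.4% | 91.6% | 95.1% | 97.7% |

Three matters are not settled here. First, we give no error bound at finite $m$, where the inflated designs need $\eta$ to be nearly linear over a region wider than the bootstrap sample. Second, Assumption 2 excludes designs fitted to the bootstrap parameters. Third, we have not shown that half overlap is necessary when $d$ is bounded and $k/n\to0$.

## REFERENCES

Barton, R. R., H. Lam, and E. Song. 2018. "Revisiting Direct Bootstrap Resampling for Input Model Uncertainty". In *Proceedings of the 2018 Winter Simulation Conference*, 1635–1645.

Barton, R. R., and L. W. Schruben. 2001. "Resampling Methods for Input Modeling". In *Proceedings of the 2001 Winter Simulation Conference*, 372–378.

Box, G. E. P. 1952. "Multi-Factor Designs of First Order". *Biometrika* 39:49–57.

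Glynn, P. W., and H. Lam. 2018. "Constructing Simulation Output Intervals under Input Uncertainty via Data Sectioning". In *Proceedings of the 2018 Winter Simulation Conference*, 1551–1562.

Hall, P. 1986. "On the Number of Bootstrap Simulations Required to Construct a Confidence Interval". *The Annals of Statistics* 14(4):1453–1462.

Hartigan, J. A. 1969. "Using Subsample Values as Typical Values". *Journal of the American Statistical Association* 64(328):1303–1317.

He, L., B. Feng, and E. Song. 2023. "Efficient Input Uncertainty Quantification for Regenerative Simulation". In *Proceedings of the 2023 Winter Simulation Conference*.

He, L., B. Feng, and E. Song. 2024. "Efficient Input Uncertainty Quantification for Ratio Estimator". arXiv:2410.04696.

Janson, S. 1997. *Gaussian Hilbert Spaces*. Cambridge, United Kingdom: Cambridge University Press.

Lam, H. 2022. "Cheap Bootstrap for Input Uncertainty Quantification". In *Proceedings of the 2022 Winter Simulation Conference*.

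Lam, H., and H. Qian. 2022. "Subsampling to Enhance Efficiency in Input Uncertainty Quantification". *Operations Research* 70(3):1891–1913.

McCarthy, P. J. 1969. "Pseudo-Replication: Half Samples". *Review of the International Statistical Institute* 37(3):239–264.

Radovanović, M., A. Nanopoulos, and M. Ivanović. 2010. "Hubs in Space: Popular Nearest Neighbors in High-Dimensional Data". *Journal of Machine Learning Research* 11:2487–2531.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge, United Kingdom: Cambridge University Press.

Xie, W., B. L. Nelson, and R. R. Barton. 2020. "Statistical Uncertainty Analysis for Stochastic Simulation". arXiv:2011.04207.
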